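# Maximin Convergence of Constant Step-Size Q-Learning under Vanishing Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning is often run with a constant step size $\alpha$ and an exploration rate that decays to zero. To our knowledge, the long-run behavior of this combination has been identified only for single-state problems. We determine it for finite Markov decision processes whose rewards are either atomless, or deterministic and generic. The unmodified algorithm turns out to solve a robust control problem. Almost surely, outside a set of times of density zero, the worst-case return of its greedy policy is within $\alpha\gamma/[(1-\gamma)(1-\gamma+\alpha\gamma)]$ of the best achievable worst-case return, where $\gamma$ is the discount factor. This happens even if the initial table is the optimal action-value function. The constant cannot be improved in general, and it can be replaced by zero in finite-horizon tasks. We also give a finite-time comparison with Kullback–Leibler robust values, which places the passage from risk-neutral to maximin behavior at times exponential in $1/\alpha$.

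## I. Introduction

Q-learning converges to the optimal action-value function when its step sizes decay suitably and every state–action pair is tried infinitely often [1], [2]. If exploration also fades, its behavior becomes optimal [3]. Implementations often let the exploration fade while keeping the step size fixed, as do widely used simulations of learning agents in economics [4]. Which policy does the learner then adopt?

One might expect it to fluctuate around an optimal policy. However, upward and downward fluctuations have different consequences. An overvalued action is played and corrected, while an undervalued action is dropped and keeps its low value. For a single state and no exploration, Sarin and Vahid [5] proved that this drives the learner to the action with the largest minimum payoff. With several states, the targets depend on other fluctuating estimates, and a change of action at one state changes which states are updated. Moreover, returning to a state may require favorable transitions, so the learner cannot simply experience the worst outcome repeatedly.

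We resolve the question for finite Markov decision processes (MDPs) under a condition that rules out persistent exact ties. No ergodicity assumption is needed. The results are the following.

1. We characterize the policies on which the learner can settle, and show that they are maximin optimal up to an explicit error that is independent of the numbers of states and actions. The error is zero in finite-horizon tasks (Theorem 1).
2. At a finite time $T$, we compare the greedy policy with robust MDPs whose Kullback–Leibler (KL) radii are of order $\alpha\log T$ when exploration decays polynomially (Theorem 2).
3. We show that the error in Theorem 1 is the best possible for every $\alpha$ and $\gamma$ (Theorem 3).

*Related work.* Analyses of Q-learning with a constant step size bound its error or describe its stationary law when every pair is sampled at a frequency bounded away from zero [6]–[8]. Recent regret bounds allow vanishing exploration but use decaying step sizes [9]. The analysis of greedy Q-learning with optimistic initial values in [10] also uses decaying step sizes.

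The tendency of experience-based learners to avoid risk is known as the hot stove effect [11]. It has been analyzed for single-state choice problems in [5], [12], [13], and [5] is the closest predecessor of this paper. These models have no bootstrapping across states.

Robust MDPs [14], [15] optimize against the worst model in an uncertainty set. Their model-free algorithms, including those for the maximin criterion [16] and for KL balls [17], change the update rule to obtain robustness. We study the ordinary update.

## II. Preliminaries

### A. Robust and Maximin Values

Let $\mathcal S$ be a set of $S$ states, each with a finite nonempty action set, and let $\mathcal X$ be the set of all $N$ state–action pairs. Playing $x\in\mathcal X$ produces an outcome
$$o=(r,c,s')\in[0,1]\times\{0,1\}\times\mathcal S$$
with law $P_x$. Here $r$ is the reward and $s'$ is the next state. The flag $c=0$ ends an episode, in which case $s'$ begins the next one. Let $p_*$ be the smallest positive probability of a transition from a pair to a next state.

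A task is *continuing* if $c\equiv1$. It is *finite-horizon* if the transitions with $c=1$ form an acyclic graph and, when $c=0$, the state $s'$ is drawn independently from a fixed start distribution.

Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. The *target* of an outcome under a value vector $V$ is $y(o,V)=r+\gamma cV(s')$. For $0\le\rho<\infty$, define
$$\sigma_x^\rho(V)=\inf_{q:\ \mathrm{KL}(q\|P_x)\le\rho}\mathbb E_q\,y(o,V),\qquad \sigma_x^\infty(V)=\min_{o\in\operatorname{supp}P_x}y(o,V).$$
These maps are monotone and $\gamma$-Lipschitz in the supremum norm. Hence, for $\rho\in[0,\infty]$ and each deterministic stationary policy $\pi$, the equations
$$Q^*_\rho(x)=\sigma_x^\rho(V^*_\rho),\qquad V^*_\rho(s)=\max_aQ^*_\rho(s,a),\qquad V^\pi_\rho(s)=\sigma^\rho_{s,\pi(s)}(V^\pi_\rho)$$
have unique solutions. They take values in $[0,H]$, are nonincreasing in $\rho$, and satisfy $V^*_\rho=\max_\pi V^\pi_\rho$. At $\rho=0$ they are the ordinary values, written $Q^*,V^*,V^\pi$. At $\rho=\infty$, $V^\pi_\infty$ is the worst-case return of $\pi$ and $V^*_\infty$ is the *maximin value*.

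We will use two consequences of contraction:
$$V^*_\rho\ge V^*-H^2\sqrt{\rho/2},\qquad \lim_{\rho\to\infty}V^\pi_\rho=V^\pi_\infty. \tag{1}$$
The first follows from Pinsker's inequality. The second holds because conditioning $P_x$ on nearly worst outcomes has finite KL cost.

**Lemma 1 (KL duality [18]).** For a bounded random variable $y$ under a law $P$ and $0<\rho<\infty$,
$$\inf_{\mathrm{KL}(q\|P)\le\rho}\mathbb E_q\,y=\sup_{\lambda>0}\ -\frac{\log\mathbb E_Pe^{-\lambda y}+\rho}{\lambda}.$$

### B. Constant Step-Size Q-Learning

The learner starts from $Q_0\in[0,H]^{\mathcal X}$ and uses a step size $\alpha\in(0,1]$. Write $V_t(s)=\max_aQ_t(s,a)$, and let $\pi_t(s)$ be the first maximizer in a fixed order.

At time $t$ the learner chooses $a_t$ using the history $\mathcal F_t$ and independent randomness. It observes $o_t\sim P_{x_t}$, where $x_t=(s_t,a_t)$, and changes one entry:
$$Q_{t+1}(x_t)=(1-\alpha)Q_t(x_t)+\alpha\,y(o_t,V_t). \tag{2}$$
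All entries remain in $[0,H]$. We may draw independent outcomes $o_1(x),o_2(x),\dots$ in advance and use $o_i(x)$ at the $i$th play of $x$.

Step $t$ is *exploratory* if $a_t\ne\pi_t(s_t)$. It is a *switch* if it is not exploratory and $\pi_{t+1}\ne\pi_t$. Let $X_T$ and $K_T$ count exploratory steps and switches among $t<T$. Exploration is *vanishing* if $X_T/T\to0$ almost surely. This includes greedy play and every $\epsilon_t$-greedy rule with $\epsilon_t\to0$.

We work under either of the following conditions.

- **(A)** The reward distribution of every pair is atomless.
- **(B)** Rewards are deterministic numbers $r(x)$ that differ between actions at the same state, and $\gamma$ is transcendental over the field $\mathbb K$ generated by $\alpha$ and the rewards.

Arbitrarily small continuous reward noise gives (A). For given $\alpha$ and rewards, (B) excludes only countably many discount factors. Neither condition restricts the transition probabilities.

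### C. Temporal-Difference Runs

The *TD run* of a policy $\pi$ from a state $s$ starts with $v_0\equiv H$ and follows $\pi$ forever. After outcome $o$ at state $u$, it updates
$$v(u)\leftarrow(1-\alpha)v(u)+\alpha\,y(o,v). \tag{3}$$
This update is monotone in $v$.

Let $\mathcal C$ be a recurrent class of the state chain under $\pi$. A *feasible path* is a finite trajectory of $\pi$ that starts anywhere in $\mathcal C$ and uses only outcomes in the supports of their laws. For $u\in\mathcal C$, the *floor* $F^\pi(u)$ is the infimum, over feasible paths, of the final value $v(u)$ obtained from $v_0\equiv H$ by (3).

A configuration $(\pi,s)$ is *stable* if $s$ is recurrent under $\pi$ and $F^\pi\ge V^*_\infty$ throughout the class of $s$.

## III. Methods

The learner's values do not fall below the maximin values, whereas the values of a fixed policy approach its floor with positive probability. A policy whose floor is too low must therefore be abandoned. We first make both statements precise, and then show that policies are abandoned only rarely.

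### A. Robust Values as Lower Barriers

**Lemma 2.** The following hold for every action-selection rule.

1. If $Q_0\ge Q^*_\infty$, then almost surely $Q_t\ge Q^*_\infty$ for all $t$.
2. If every pair is almost surely played infinitely often, then $\liminf_tQ_t\ge Q^*_\infty$ almost surely.
3. If $Q_0\ge Q^*$ and $0<\rho<\infty$, then $Q_t\ge Q^*_\rho$ for all $t\le T$ with probability at least $1-NTe^{-\rho/\alpha}$.

*Proof.* If $V_t\ge V^*_\infty-d$ with $d\ge0$, every possible target at $x$ is at least $Q^*_\infty(x)-\gamma d$. Taking $d=0$ proves part 1 by induction. For part 2, let $d=\limsup_t\max_x(Q^*_\infty(x)-Q_t(x))_+$. Each entry forgets its old targets geometrically, so the same observation gives $d\le\gamma d$. Thus $d=0$.

For part 3, define
$$Y_k(x)=(1-\alpha)^kQ_0(x)+\sum_{i=1}^k\alpha(1-\alpha)^{k-i}\,y(o_i(x),V^*_\rho).$$
Suppose that $Y_k(x)\ge Q^*_\rho(x)$ for all $x$ and $k\le T$. Induction on $t\le T$ then gives $Q_t(x)\ge Y_k(x)\ge Q^*_\rho(x)$, where $k$ is the number of plays of $x$ before time $t$.

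It remains to bound the probability that the supposition fails. It holds at $k=0$. Fix $x$ and put $\Lambda(\lambda)=\log\mathbb E\,e^{-\lambda y(o,V^*_\rho)}$ for $\lambda\ge0$. Convexity gives $\Lambda(b\lambda)\le b\Lambda(\lambda)$ for $b\in[0,1]$. Also $Q_0(x)\ge Q^*(x)\ge\mathbb E\,y(o,V^*_\rho)$, so Jensen's inequality gives $-\lambda Q_0(x)\le\Lambda(\lambda)$. Therefore
$$\log\mathbb E\,e^{-\lambda Y_k(x)/\alpha}\le\Lambda(\lambda)\Big[\frac{(1-\alpha)^k}{\alpha}+\sum_{j=0}^{k-1}(1-\alpha)^j\Big]=\frac{\Lambda(\lambda)}\alpha .$$
For $z<Q^*_\rho(x)$, Lemma 1 supplies $\lambda>0$ with $\lambda z+\Lambda(\lambda)\le-\rho$. Markov's inequality yields $\mathbb P(Y_k(x)\le z)\le e^{-\rho/\alpha}$. Let $z$ increase to $Q^*_\rho(x)$ and take a union bound over $x$ and $1\le k\le T$. ∎

### B. The Floor of a Fixed Policy

A path consisting only of worst outcomes may never return to the state of interest. We therefore insert occasional other outcomes in cyclic order, as in a rotor-router walk [19]. Define
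$$e_\alpha=\frac{\alpha\gamma H}{1-\gamma+\alpha\gamma}\le\alpha\gamma H^2.$$

**Lemma 3.** On every recurrent class of $\pi$,
$$V^\pi_\infty\le F^\pi\le V^\pi_\infty+e_\alpha.$$
In a finite-horizon task, $F^\pi=V^\pi_\infty$.

*Proof.* Put $w=V^\pi_\infty$. The inequality $v\ge w$ holds initially and is preserved by (3), which proves the lower bound.

For each $u\in\mathcal C$, choose a supported outcome $o^-(u)$ with $y(o^-(u),w)=w(u)$. Also list one supported outcome for each possible successor of $u$. Fix $k\ge1$ and construct an infinite path as follows. On successive visits to $u$, use $o^-(u)$ for a block of $k$ visits, then use the next listed outcome in cyclic order, and repeat. The set of states visited infinitely often is nonempty and closed under possible transitions. It is therefore all of $\mathcal C$.

Let $D_t=v_t-w$ and $d=\limsup_t\max_{u\in\mathcal C}D_t(u)$. Fix $\eta>0$ and consider times late enough that $D_t\le d+\eta$ on $\mathcal C$. An update using $o^-(u)$ moves $D(u)$ toward a number at most $\gamma(d+\eta)$. At the end of each late block,
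$$D(u)\le b:=\gamma(d+\eta)+(1-\alpha)^kH. \tag{4}$$
The next update leaves $D(u)\le(1-\alpha)b+\alpha H$. During the following block, $D(u)$ stays below the larger of this number and $\gamma(d+\eta)$. Letting $\eta\to0$ gives
$$d\le\max\{\gamma d,\ (1-\alpha)\gamma d+(1-\alpha)^kH+\alpha H\},$$
and hence
$$d\le\frac{\alpha H+(1-\alpha)^kH}{1-\gamma+\alpha\gamma}.$$
By (4), $F^\pi(u)-w(u)\le\gamma d+(1-\alpha)^kH$. Letting $k\to\infty$ proves the upper bound.

In a finite-horizon task, choose an episode that leads from a start state to $u$, then uses worst outcomes until termination, and restarts at the same start state. No state occurs twice in this episode. Repeat it indefinitely. By backward induction along the episode, the values at $u$ and at all later states converge to $w$. ∎

### C. Rarity of Policy Switches

Define
$$\omega(h)=\max_x\ \sup_{V,z}\ P_x\big(z\le y(o,V)\le z+h\big).$$
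For each of the $2S$ values of $(c,s')$, this event confines the reward to an interval of length $h$. Thus $\omega(h)\to0$ as $h\to0$ under (A). If the reward laws have bounded densities, then $\omega(h)\le Lh$ for some constant $L$.

**Lemma 4.** For every $h>0$,
$$\mathbb EK_T\le\frac{NH+\alpha H\,\mathbb EX_T}{\alpha h}+T\omega(h). \tag{5}$$
Under (A) or (B), vanishing exploration implies $K_T/T\to0$ almost surely.

*Proof.* Consider the sum of all non-greedy entries,
$$\Phi_t=\sum_xQ_t(x)-\sum_sV_t(s)\in[0,NH].$$
At a non-exploratory step, define the *undershoot* $U_t=V_{t+1}(s_t)-Q_{t+1}(x_t)\ge0$. Since $Q_t(x_t)=V_t(s_t)$, we have $\Phi_{t+1}=\Phi_t-U_t$. At an exploratory step, set $U_t=0$. Such a step increases $\Phi_t$ by at most $\alpha H$. Consequently,
$$\sum_{t<T}U_t\le NH+\alpha HX_T. \tag{6}$$

At a switch, $U_t=\max_{a\ne a_t}Q_t(s_t,a)-Q_{t+1}(x_t)$. A switch with $U_t\le\alpha h$ therefore requires the target to lie in an interval of length $h$ that is determined before $o_t$ is drawn. Its conditional probability is at most $\omega(h)$. The remaining switches are bounded by (6), which proves (5). Under vanishing exploration, the martingale strong law likewise gives $\limsup_TK_T/T\le\omega(h)$ almost surely. Letting $h\to0$ settles case (A).

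Now assume (B). Suppose that some trajectory has $X_T/T\to0$ and $\limsup_TK_T/T>0$.

*Passing to exact ties.* The tuples $(Q_t,\pi_t,x_t,c_t)$ lie in a compact space. Take the empirical distributions of the shifts of this sequence, along times at which $K_T/T$ has a positive limit. A subsequence converges weakly to a shift-invariant law.

Closed constraints pass to this law. Thus (2) holds, $\pi_t$ is greedy for $Q_t$ with some choice among ties, and $\pi_{t+1}$ agrees with $\pi_t$ away from $s_t$. The law has no exploratory steps and, by (6), no positive undershoots. Switches have positive probability. By the Poincaré recurrence theorem, there is a sequence satisfying all these constraints that has infinitely many switches.

Fix such a sequence. Since undershoots vanish, $V_t$ obeys (3) along it. Some state $u$ has switches at times $t_1<t_2<\cdots$; list all of them. The second-largest entry of $Q_t(u,\cdot)$, counted with multiplicity, is a constant $\ell$, because only a largest entry is updated and it remains largest. At a switch the two largest entries coincide. Hence
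$$V_{t_j+1}(u)=\ell\qquad\text{for all }j. \tag{7}$$
All visits to $u$ during $(t_j,t_{j+1}]$ use one action $b_j$, and $b_j\ne b_{j+1}$.

*Changing the discount.* Keep the states, actions and flags fixed. Run (3) with a discount $g$ in place of $\gamma$ and an unknown initial vector $v_0\in\mathbb R^S$. The equations $v_{t_j+1}(u)=\ell'$ form a linear system in $(v_0,\ell')$ whose coefficients and right-hand sides lie in $\mathbb K[g]$. By (7), it is solvable at $g=\gamma$.

Solvability of a finite subsystem depends only on which minors of its augmented matrix vanish. A polynomial in $\mathbb K[g]$ vanishes at a transcendental point only if it is identically zero. Every finite subsystem is therefore solvable at every $g$ transcendental over $\mathbb K$. Decreasing sequences of nonempty affine subspaces stabilize, so the whole system is solvable there too.

Choose such a $g\in(0,1/2)$ with $4g$ smaller than every difference between action rewards at $u$, and take a solution. Its iterates are bounded. Let $d$ be the limit superior of $\max_s|v_t(s)|$, with the maximum over states visited infinitely often. Then $d\le1+gd$, so $d<2$.

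The value at $u$ equals $\ell'$ both before and after $(t_j,t_{j+1}]$. Thus $\ell'$ is a weighted average of the targets used at $u$ in that interval. For large $j$, this gives $|\ell'-r(u,b_j)|\le2g$. It follows that $|r(u,b_j)-r(u,b_{j+1})|\le4g$, a contradiction. ∎

### D. Convergence to Maximin Behavior

Fix a vector $W\le H$. Call step $t$ a *violation* if $V_{t+1}\not\ge W$, and let $B_T$ count violations among $t<T$. Call it an *entry* if it is neither exploratory nor a switch and it moves from a transient state of $\pi_t$ to a recurrent one. A *break* is an exploratory step, a switch, an entry or a violation.

Recurrent classes are closed, so an exploratory step or a switch must occur between any two entries. The number $Z_T$ of breaks before time $T$ therefore satisfies
$$Z_T\le1+2X_T+2K_T+B_T. \tag{8}$$

Call $(\pi,s)$ *$(n,p)$-refutable* if, with probability at least $p$, the TD run of $\pi$ from $s$ does one of the following within $n$ steps:

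- it moves from a transient state to a recurrent state;
- it produces a vector $v_j\not\ge W$.

Every configuration with $s$ transient is $(S,p_*^S)$-refutable.

**Lemma 5.** Let $R_T$ count the times $t<T$ at which $(\pi_t,s_t)$ is $(n,p)$-refutable, where $p>0$. Then
$$\mathbb ER_T\le(n/p)\,\mathbb EZ_{T+n}.$$
If $Z_T/T\to0$ almost surely, then $R_T/T\to0$ almost surely.

*Proof.* Let $I_t$ indicate that one of the steps $t,\dots,t+n-1$ is a break. Given $\mathcal F_t$, construct a TD run of $\pi_t$ from $s_t$. It uses the learner's outcomes until just before the first exploratory step or just after the first switch, whichever comes first, and fresh outcomes afterward. Whether an outcome is shared is determined before it is drawn, so the run has the correct law.

If the window contains no exploratory step or switch, the learner visits the same states as the run and its values obey (3). Monotonicity gives $V_{t+j}\le v_j$ for $j\le n$. Either event in the definition of refutability then produces a break. Thus $\mathbb E[I_t\mid\mathcal F_t]\ge p$ whenever $(\pi_t,s_t)$ is refutable.

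Since $\sum_{t<T}I_t\le nZ_{T+n}$, the first claim follows. On each residue class modulo $n$, the variables $I_t-\mathbb E[I_t\mid\mathcal F_t]$ are bounded martingale differences. Their averages tend to zero almost surely, which proves the second claim. ∎

**Theorem 1 (Maximin convergence).** Let $\alpha\in(0,1]$.

1. Assume (A) or (B), and let exploration be vanishing. Suppose that $Q_0\ge Q^*_\infty$, or that every pair is almost surely played infinitely often. Then almost surely $(\pi_t,s_t)$ is stable for all $t$ outside a set of density zero. At all such times,
$$V^{\pi_t}_\infty(s_t)\ge V^*_\infty(s_t)-e_\alpha. \tag{9}$$
In a finite-horizon task, $V^{\pi_t}_\infty(s_t)=V^*_\infty(s_t)$ at these times.
2. Assume (A), $Q_0\ge Q^*_\infty$ and $\mathbb EX_\infty<\infty$. Then the expected number of times at which $s_t$ is recurrent under $\pi_t$ but $(\pi_t,s_t)$ is unstable is finite.
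3. Conversely, assume (A) and let $(\pi,s)$ be stable. There is a table $Q_0\ge Q^*_\infty$ from which the greedy learner started at $s$ almost surely keeps $\pi$ forever.

*Proof.* There are finitely many configurations. We can therefore choose $\zeta>0$ so that, with $W=V^*_\infty-\zeta$, every unstable $(\pi,s)$ with $s$ recurrent has a state $u$ in its class with $F^\pi(u)<W(u)$.

For such a configuration, some feasible path ends with $v(u)<W(u)$. Prefix it by a feasible path from $s$ to its starting state. The prefix leaves $v\le H$, so monotonicity preserves the strict inequality. Continuity preserves it under small changes of the rewards, and these perturbed paths have positive probability. Hence all unstable configurations, including the transient ones, are $(n,p)$-refutable for some common $n$ and $p>0$.

By Lemma 2, there are almost surely finitely many violations. Lemma 4 and (8) give $Z_T/T\to0$. Lemma 5 now proves the density statement, and Lemma 3 gives the value bounds. This proves part 1.

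In part 2 there are no violations. Starting from a recurrent state, the first break must therefore be an exploratory step or a switch. Choose $h$ with $n\omega(h)\le p/2$. At each time being counted, the next $n$ steps contain an exploratory step or an undershoot larger than $\alpha h$ with conditional probability at least $p/2$. By (6), the expected total number of such steps is finite. Each belongs to at most $n$ windows, which proves part 2.

For part 3, set $Q_0(u,\pi(u))=H$ for every $u$, and set all other entries equal to those of $Q^*_\infty$. Under (A), $Q^*_\infty<H$, so $\pi_0=\pi$. Up to and including the first switch, the played entries follow the TD run. They are at least $F^\pi\ge V^*_\infty$, and so are at least their competitors. A switch would require an exact tie, which has probability zero at each step. ∎

Since there are finitely many policies, (9) implies exact maximin optimality in every fixed MDP once $\alpha$ is small enough. The condition $Q_0\ge Q^*_\infty$ includes both the usual optimistic table $Q_0\equiv H$ and the perfect warm start $Q_0=Q^*$.

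### E. Robustness at Finite Times

Theorem 1 does not say when maximin behavior sets in. To answer this, we bound from below the probability that a TD run falls to a robust value.

**Lemma 6.** For each $\zeta\in(0,1]$ there are $\alpha_0,C_1>0$, depending only on the MDP and $\zeta$, with the following property. For every $\alpha\le\alpha_0$ there is an integer $n\in[S,C_1/\alpha]$ such that, for all $\rho\in[0,\infty)$, all $\pi$ and all $s$ recurrent under $\pi$, the TD run from $s$ satisfies
$$\mathbb P\big(v_n(s)\le V^\pi_\rho(s)+\zeta\big)\ge\tfrac14e^{-2n\rho}.$$

*Proof.* Put $w=V^\pi_\rho$ and $\eta=\zeta/(5H)$. For $u$ in the class $\mathcal C$ of $s$, write $P_u=P_{u,\pi(u)}$. Choose $q_u$ with $\mathrm{KL}(q_u\|P_u)\le\rho$ and $\mathbb E_{q_u}y(o,w)\le w(u)+\eta$, and set
$$\widetilde P_u=(1-\eta/H)\,q_u+(\eta/H)\,P_u.$$
Then $\mathrm{KL}(\widetilde P_u\|P_u)\le\rho$ and $\mathbb E_{\widetilde P_u}y(o,w)\le w(u)+2\eta$. Under $\widetilde P$, the class $\mathcal C$ remains closed. From any of its states, any specified state in $\mathcal C$ is updated within $S$ steps with probability at least $p_1=(\eta p_*/H)^S$.

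We use the epoch argument for asynchronous contractions [2]. Set
$$m=\lceil\alpha^{-1}\log(H/\eta)\rceil,\qquad J=\lceil H\log(1/\eta)\rceil,\qquad n=\lceil4JmS^2/p_1\rceil.$$
Then $S\le n\le C_1/\alpha$ for a suitable $C_1$. An epoch ends once every state of $\mathcal C$ has received $m$ further updates. Its expected length under $\widetilde P$ is at most $mS^2/p_1$. By Markov's inequality, $J$ epochs finish within $n$ steps with probability at least $3/4$.

Under $\widetilde P$, Hoeffding's inequality shows that
$$\sum_{i=1}^k\alpha(1-\alpha)^{k-i}\big(y(o_i(u),w)-w(u)\big)\le3\eta\qquad\text{for all }u\in\mathcal C,\ k\le n, \tag{10}$$
except with probability at most $Sn\exp(-2\eta^2/(\alpha H^2))$. Choose $\alpha_0$ so that this is at most $1/4$ for $\alpha\le\alpha_0$.

Suppose that both events hold. Assume that $v_t-w\le d_j$ on $\mathcal C$ from the end of epoch $j$ until time $n$, starting with $d_0=H$. Expand (3) at a time between the end of epoch $j+1$ and $n$. The terms in (10) contribute at most $3\eta$. The bootstrapping errors in the last $m$ updates contribute at most $\gamma d_j$. Older bootstrapping errors and the initial error together contribute at most $(1-\alpha)^mH\le\eta$. We may thus take $d_{j+1}=4\eta+\gamma d_j$, which gives
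$$d_J\le4\eta H+\gamma^JH\le\zeta.$$

The event $E$ in the lemma therefore has probability at least $1/2$ under $\widetilde P$. The KL divergence of the $n$-step path law under $\widetilde P$ from that under $P$ is at most $n\rho$. Data processing gives $\frac12\log(1/\mathbb P(E))\le n\rho+\log2$, as required. ∎

**Theorem 2 (Finite-time robustness).** Suppose that the reward laws have bounded densities and $Q_0\ge Q^*$. For each $\zeta\in(0,1]$ there are $\alpha_0,\kappa,C>0$, depending only on the MDP and $\zeta$, such that the following holds. Let $\alpha\le\alpha_0$ and $T\ge2$, and define
$$\tau=\frac{T}{1+\mathbb EX_{2T}},\qquad \rho_1=\kappa\alpha\log\tau,\qquad \rho_2=2\alpha\log T.$$
If $\tau\ge1$, then
$$\frac1T\sum_{t<T}\mathbb P\Big(V^{\pi_t}_{\rho_1}(s_t)<V^*_{\rho_2}(s_t)-\zeta\Big)\le C\alpha^{-3/2}\tau^{-1/4}. \tag{11}$$

*Proof.* Take $\alpha_0,C_1,n$ from Lemma 6, and set $\kappa=1/(8C_1)$ and $W=V^*_{\rho_2}$. If $n>T$, then $\tau<C_1/\alpha$ and (11) is trivial for large $C$. Assume $n\le T$.

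Consider a configuration with $V^\pi_{\rho_1}(s)<W(s)-\zeta$. If $s$ is recurrent, Lemma 6 makes it $(n,\tau^{-1/4}/4)$-refutable. If $s$ is transient, it is $(n,p_*^S)$-refutable. In both cases we may use $p=p_*^S\tau^{-1/4}/4$.

Lemma 2 gives $\mathbb EB_{2T}\le2T\cdot2NT\cdot T^{-2}=4N$. Taking $h=(\alpha\tau)^{-1/2}$ in (5) gives
$$\mathbb EK_{2T}\le(NH+2L)\,T(\alpha\tau)^{-1/2}.$$
Also $1+\mathbb EX_{2T}=T/\tau\le T(\alpha\tau)^{-1/2}$. By (8), $\mathbb EZ_{2T}\le C_2T(\alpha\tau)^{-1/2}$ for a constant $C_2$ depending only on the MDP. Lemma 5 and $n\le C_1/\alpha$ now give (11). ∎

For example, let $\epsilon_t=(t+1)^{-\beta}$ with $0<\beta<1$. Then $\tau$ is at least a constant times $T^\beta$, so the right side of (11) is small once $T$ exceeds a polynomial in $1/\alpha$. From that point on, (1) gives two regimes.

- While $H^2\sqrt{\alpha\log T}\le\zeta$, the greedy policy is $2\zeta$-optimal for expected return at most times before $T$.
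- Once $\alpha\log T$ exceeds a constant depending on the MDP, $\beta$ and $\zeta$, it is $2\zeta$-optimal for worst-case return at most times before $T$.

When the two criteria conflict, the change therefore occurs at $T=e^{\Theta(1/\alpha)}$. For a constant exploration rate $\epsilon$, we have $\tau\ge(2\epsilon+1/T)^{-1}$. The second conclusion then holds in the long run whenever $\alpha\log(1/\epsilon)$ is sufficiently large.

## IV. Analytical Case Studies

### A. A Delayed Hazard

Consider a finite-horizon task with two actions at its start state. The first ends the episode with a reward uniform on $[\eta,2\eta]$. The second gives $k$ rewards uniform on $[0,\eta]$, followed by a final reward. The final reward is uniform on $[1-\eta,1]$ with probability $1-\eta$ and uniform on $[0,\eta]$ otherwise.

The first action has expected return at most $2\eta$, and the second has expected return at least $\gamma^k(1-\eta)^2$. Their worst-case returns are $\eta$ and $0$. Start the learner from $Q_0=Q^*$. By Theorem 1, for every constant step size and every vanishing exploration rule, the fraction of episodes using the first action tends to one. Thus a rare outcome several steps after a decision can cost the learner almost all of its attainable return.

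### B. Sharpness of the Error Term

In continuing tasks, favorable transitions may be needed to revisit a state. The next construction shows that their effect can be as large as Lemma 3 allows.

**Theorem 3 (Sharpness).** For every $\alpha\in(0,1]$, $\gamma\in(0,1)$ and $\zeta>0$, there is a continuing MDP satisfying (A), with a state $z_1$, such that the following holds. Started at $z_1$ with $Q_0\equiv H$, the greedy learner almost surely settles on a policy $\pi$ that visits $z_1$ with positive frequency and satisfies
$$V^\pi_\infty(z_1)\le V^*_\infty(z_1)-e_\alpha+\zeta.$$

*Proof.* Take states $z_1,\dots,z_m$, each with an action *go*. At $z_1$ it always moves forward. Elsewhere it moves forward or backward with equal probabilities.

- A forward move from $z_i$ leads to $z_{\min(i+1,m)}$ and pays a reward uniform on $[0,\eta]$.
- A backward move from $z_i$ enters a private corridor of $k$ single-action states leading to $z_{i-1}$. This move and all corridor moves pay rewards uniform on $[1-\eta,1]$.

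Define
$$G=(1-\eta)(1-\gamma^k)H,\qquad f_m=0,\qquad f_i=\gamma\big((1-\alpha)f_{i+1}+\alpha G\big).$$
Then $f_i\le G$, and $f_1\to e_\alpha$ as $m,k\to\infty$ and $\eta\to0$. Give $z_1$ a second action, *stay*, which returns to $z_1$ with a reward uniform on $[b,b+\eta]$, where $b=(1-\gamma)f_1-2\eta$. For $m\ge2$, $k\ge1$ and small $\eta$, this interval lies in $[0,1]$.

Backward induction along each corridor shows that the target of a backward move is always at least $G$. We claim that $Q_t(z_i,\textit{go})\ge f_i$ for all $i$ and $t$, and argue by induction on $t$. The claim is trivial for $i=m$.

Suppose that the learner is at $z_i$ with $i<m$. Either $z_{i+1}$ has never been visited, or its last update was a backward move. In both cases,
$$V_t(z_{i+1})\ge(1-\alpha)f_{i+1}+\alpha G.$$
A forward target at $z_i$ is therefore at least $f_i$. A backward target is at least $G\ge f_i$. This proves the claim.

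Whenever *stay* is played, its entry equals $V_t(z_1)\ge f_1$. That entry then changes by at most
$$\alpha\big(b+\eta-(1-\gamma)f_1\big)=-\alpha\eta.$$
So *stay* is played only finitely often. The policy $\pi$ that always uses *go* has an irreducible chain, so the learner settles on $\pi$ and visits $z_1$ with positive frequency.

Moving forward forever with zero rewards shows that $V^\pi_\infty(z_1)=0$. Staying forever shows that $V^*_\infty(z_1)\ge bH=f_1-2\eta H$. Taking $m,k$ large and $\eta$ small completes the proof. ∎

## V. Conclusion

With a constant step size and vanishing exploration, tabular Q-learning adopts maximin behavior up to the sharp error $e_\alpha$, and exactly in finite-horizon tasks. A perfect initial table does not prevent this, and a smaller step size delays it by a time exponential in $1/\alpha$.

Two questions remain open. MDPs satisfying neither (A) nor (B), such as those with identical deterministic action rewards, are not covered. In addition, the two radii in Theorem 2 differ by an instance-dependent factor, so the theorem locates the transition without identifying an exact criterion during it.
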